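\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Zoom}{\textsf{OPZoom}}
\newcommand{\Den}{\textsf{OPDenoise}}
\newcommand{\Rel}{\textsf{Release}}
\newcommand{\Disc}{\textsf{OPDisc}}
\newcommand{\Samp}{\textsf{OPSamp}}

\title{Tight Adaptivity Trade-offs for\\ Non-Convex Objective Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
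Objective perturbation turns a non-private solver into a private one by adding a linear term and a regularizer to its objective. We determine how accurate this approach can be for non-convex Lipschitz losses. The answer depends on the number of \emph{stages}, where a stage is either a batch of parallel solver calls or a sequence of adaptive calls that share one regularization weight. In $d$ dimensions, the optimal error of an $(\eps,\delta)$-private algorithm with $r$ stages is
\[
\widetilde\Theta\Big(\big(d/\eps n\big)^{1-2^{-r}}\Big).
\]
We also find the optimal error on discrete domains. The upper bound uses polynomially many calls. The lower bound holds for $d\gtrsim\log n$ against $2^{d/2}$ calls, even if the algorithm can reweight and evaluate individual records. In particular, linear perturbations alone achieve error $\widetilde O(\sqrt{d/\eps n})$ without convexity, and cannot do better, although the exponential mechanism achieves $\widetilde O(d/\eps n)$. A second, purely private algorithm attains the optimal exponent of $n$ with just $r$ calls in total. As a result, $(1+o(1))\log_2\log n$ solver calls are necessary and sufficient for a rate of $\widetilde O(1/n)$.
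\end{abstract}

\section{Introduction}

Suppose that each of $n$ individuals contributes a $1$-Lipschitz loss function on a subset $\cW$ of the unit ball of $\R^d$, and that we want to publish a parameter of nearly minimal average loss under differential privacy. If computation is free, non-convexity is no obstacle. The exponential mechanism \cite{MT07}, run on a net of $\cW$, has error $\widetilde O(\kappa)$, where
\[
\kappa=\frac{d}{\eps n},
\]
and this is nearly optimal \cite{GTU23,GLOT23}. But that mechanism enumerates the net. What one often has in its place is a solver, such as an integer program solver, that finds global minima of the loss and of simple modifications of it.

Neel, Roth, Vietri and Wu \cite{NRVW20} asked whether such a solver can replace the exponential mechanism. They considered two oracles. The \emph{linear} oracle minimizes the loss plus a linear term. The \emph{normalized} oracle also adds a multiple of a fixed strongly convex function. Their algorithm \Disc{} calls the normalized oracle once. It needs a $\tau$-separated domain, and its error grows as $1/\tau$. Their algorithm \Samp{} calls the linear oracle many times in parallel. It works on any domain, but its error decays only as $n^{-1/2}$, and only for convex losses. It was left unclear which of these limitations are inherent.

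In this paper we find the optimal error of algorithms built on these oracles. Call a group of solver calls a \emph{stage} if the calls are submitted in parallel, or if they all put the same weight on the regularizer. Classical objective perturbation, \Disc{} and \Samp{} each have one stage. So does every algorithm that uses only the linear oracle, however adaptively. We prove that on $\tau$-separated domains, where $\tau=0$ means no restriction, the best error achievable with $r$ stages is
\begin{equation}\label{eq:rate}
E_r(\kappa,\tau)=\min\Big\{\kappa^{1-2^{-r}},\ \kappa\,\tau^{-1/(2^r-1)}\Big\}
\end{equation}
up to logarithmic factors (Theorems \ref{thm:denutil} and \ref{thm:lower}). This has three consequences.

First, the optimal error with the linear oracle is $\widetilde\Theta(\sqrt{d/\eps n})$. The convexity assumption of \Samp{} can be dropped, and its factor $d^{5/4}$ reduced to $d^{1/2}$, but its rate in $n$ cannot be improved. This oracle therefore cannot replace the exponential mechanism, even with exponentially many calls.

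Second, a regularizer gives no advantage in a single stage. The linear oracle already achieves error $\widetilde O(\kappa/\tau)$ on discrete domains, and the factor $1/\tau$ is necessary for either oracle. The regularizer helps only when its weight is changed adaptively. Each further stage then takes the square root of the remaining gap to the exponential mechanism on continuous domains.

Third, the exponent of $n$ depends on the number of stages and not on the number of calls in a stage. We give an $(\eps,0)$-private algorithm that makes only $r$ calls and has error $O_r\big((d^2/\eps^2n)^{1-2^{-r}}\big)$ (Theorem \ref{thm:zoomutil}). By the lower bound, $r$ rounds of exponentially many parallel calls cannot improve this exponent.

Our lower bound is incompatible with the $\sqrt d$ dependence stated for \Disc{} in \cite{NRVW20}. Section \ref{sec:compare} locates the gap in that privacy proof. We use no result of \cite{NRVW20} as a black box. As in that paper, our privacy guarantees assume that the solver answers correctly.

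\subsection{Related work}

Objective perturbation was developed for smooth convex losses in \cite{CMS11,KST12}, and combined with output noise in \cite{INS19}. Recent refinements \cite{RKW23,CC26,WA26} continue to assume smoothness. Oracle-efficient private optimization for classes with small separator sets appears in \cite{NRW19}, and \cite{BBD24} gives oracle-efficient private learners that use public data. The closest work to ours is \cite{NRVW20}. Without a solver, the polynomial-time guarantee of \cite{GLOT23} for non-convex Lipschitz losses decays only logarithmically in $n$. Lower bounds for private optimization and selection through restricted interfaces appear in \cite{MN25,AFN26}. Those interfaces return gradient information or noisy aggregates, whereas ours returns exact global minimizers.

Several of our tools are borrowed. The noise-shifting argument of Section \ref{sec:zoom} adapts those of \cite{NRW19,NRVW20}. Regularizing ever more strongly around private iterates is the localization method of \cite{FKT20}. Averaging perturbed minimizers, as in Section \ref{sec:den}, follows \Samp{}, whose analysis rests on \cite{SN20}. We view this average as the gradient of a Gaussian smoothing, as in \cite{ALST14}. Lemma \ref{lem:contract} is a form of the vector-contraction inequality \cite{Mau16}, and we use it within propose-test-release \cite{DL09}. Alternating noise with denoising resembles sampling by stochastic localization \cite{EMS22}. The lower bound combines a tracing argument, in the spirit of those for private selection \cite{BU17,SU17}, with the round-by-round hiding used for parallel optimization \cite{Nem94,BS18}.

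\section{Preliminaries}

All norms are Euclidean. We write $B(x,\rho)$ for a closed ball, $\ball=B(0,1)$, and $x_+=\max\{x,0\}$. The parameter space $\cW\subseteq\ball$ is compact and public. It is \emph{$\tau$-separated} if distinct points are at distance at least $\tau\in[0,1]$. A dataset $\DS=(l_1,\dots,l_n)$ consists of $1$-Lipschitz functions on $\cW$. We put
\[
L(w)=L(\DS,w)=\sum_i l_i(w),\qquad L^*=\min_{w\in\cW}L(w).
\]
For $G$-Lipschitz losses on a ball of radius $D$, all errors are multiplied by $GD$. Throughout, $n\ge4$ and $0<\eps\le1$.

A \emph{regularizer} is a continuous, $1$-strongly convex function $q$ on $\ball$ that is $C^2$ with $\nabla^2q\preceq2I$ on $B(0,1/2)$. Examples are $\frac12\|w\|^2$ and $-\sqrt{1-\|w\|^2}$.

\begin{definition}[Solver]
Fix a regularizer $q$. A \emph{call} specifies $\eta\in\R^d$, a weight $\mu\in\R$, and record weights $a\in\R_{\ge0}^n$ with $\sum_ia_i=n$. It returns the lexicographically first minimizer over $\cW$ of
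\[
\sum_i a_il_i(w)+\mu q(w)-\inner{\eta}{w}.
\]
An \emph{evaluation} specifies $w\in\cW$ and returns $l_1(w),\dots,l_n(w)$. A \emph{query} is a call or an evaluation. Algorithms access the data only through queries.
\end{definition}

The linear oracle of \cite{NRVW20} is the case $\mu=0$, and their normalized oracle is the case $q(w)=-\sqrt{1-\|w\|^2}$. Our lower bound holds for every regularizer. Our algorithms use $a=(1,\dots,1)$ and $q(w)=\frac12\|w\|^2$. Since the cross term is linear, they can add $\frac\mu2\|w-z\|^2$ for any center $z$. The model does not let an algorithm insert loss functions of its own design, which would amount to allowing arbitrary perturbations.

\begin{definition}[Stages]
An \emph{$r$-stage algorithm} proceeds in at most $r$ stages. In each stage it either submits one batch of calls simultaneously, or chooses a weight $\mu$ and makes a sequence of adaptive calls with that weight. Evaluations can be made at any time and do not count as stages.
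\end{definition}

\begin{definition}
An algorithm is an \emph{$(\alpha,\beta)$-minimizer} if on every dataset, with probability at least $1-\beta$, its output $\hat w\in\cW$ satisfies $(L(\hat w)-L^*)/n\le\alpha$.
\end{definition}

\begin{definition}[Differential privacy]
Datasets are \emph{neighbors} if they differ in one loss function. An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal M(\DS)\in S]\le e^\eps\Pr[\mathcal M(\DS')\in S]+\delta$ for all neighbors $\DS,\DS'$ and all events $S$.
\end{definition}

For neighbors, $L(\DS',\cdot)-L(\DS,\cdot)$ is $2$-Lipschitz. We use the following standard facts \cite{DR14}. Privacy parameters add under adaptive composition. Changing $t$ records turns $(\eps,\delta)$ into $(t\eps,te^{t\eps}\delta)$. Laplace noise of scale $S/\eps$ makes numbers at distance at most $S$ $(\eps,0)$-indistinguishable. For $\eps<1$, Gaussian noise of standard deviation greater than $S\sqrt{2\ln(1.25/\delta)}/\eps$ makes vectors at distance at most $S$ $(\eps,\delta)$-indistinguishable.

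Both algorithms shrink a ball around a good point on the same schedule. Given $\kappa\in(0,1]$ and $M>0$, let
\begin{equation}\label{eq:schedule}
\theta=\max\big\{\kappa^{1/2^r},\tau^{1/(2^r-1)}\big\},\qquad
A=\frac{3M}{\theta},\qquad
\rho_j=\Big(\frac\theta3\Big)^{2^j-1},\qquad
\mu_j=\frac{A}{\rho_{j-1}^2}.
\end{equation}
Then $E_r(\kappa,\tau)=\kappa/\theta$, $\rho_0=1$, and $\rho_j=M/\mu_j$ for $j\ge1$.

\begin{lemma}\label{lem:round}
Let $\cW$ be $\tau$-separated, $w\in\cW$, and $\|z-w\|\le\rho_r$. If $\hat w$ is a nearest point of $\cW$ to $z$, then $L(\hat w)\le L(w)+2nE_r(\kappa,\tau)$.
\end{lemma}
\begin{proof}
We have $\|\hat w-w\|\le2\rho_r\le\frac23\theta^{2^r-1}$. Either $\theta^{2^r-1}=\tau$, and then $\hat w=w$, or $\theta^{2^r-1}=\kappa/\theta$.
\end{proof}

\section{Objective perturbation with one call per stage}\label{sec:zoom}

In this section we attain the optimal exponent of $n$ with $r$ calls and pure privacy.

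\textbf{Shifting toward the published point.} On a continuous domain, a small change in the perturbation need not make a neighboring dataset produce the same minimizer. If we publish only a noisy copy $z$ of the minimizer, we need less: the new minimizer should be almost as close to $z$ as the old one. Adding a multiple of $\|w-z\|^2$ to the objective achieves this. For fixed $z$, that change is a translation of $(\mu,\eta)$, and its cost is easy to bound.

Let $\mathsf K(R)$ be the distribution on $\R^d$ with density proportional to $\exp(-d\|v\|/R)$. Its expected norm is $R$. Set
\[
\beta=\frac1{40r},\qquad \Gamma=\frac{4r}{\beta},\qquad \eps_0=\frac{\beta\eps}{4r},\qquad M=\frac{8d^2\Gamma}{\beta\eps_0^2},
\]
and use the schedule \eqref{eq:schedule} with $\kappa'=d^2/(\eps^2n)$ in place of $\kappa$. We assume $\kappa'\le1$.

\begin{algorithm}[H]
$z_0\leftarrow0$\;
\For{$j=1$ \KwTo $r$}{
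Draw $X\sim\mathrm{Exp}(1)$, $\eta\sim\mathsf K(\mu_j\rho_{j-1})$ and $\xi\sim\mathsf K(\beta\rho_j)$, and set $\mu\leftarrow\mu_j(1+X)$\;
$w_j\leftarrow\arg\min_{w\in\cW}\ L(w)+\frac\mu2\|w-z_{j-1}\|^2-\inner\eta w$\;
$z_j\leftarrow w_j+\xi$\;
Abort if $\|z_j-z_{j-1}\|>\Gamma\rho_{j-1}$, and otherwise abort with probability $\beta$\;
}
\KwOut{a nearest point of $\cW$ to $z_r$ (a fixed point of $\cW$ after an abort)}
\caption{\Zoom}
\end{algorithm}

\paragraph{Privacy analysis}

\begin{theorem}
\Zoom{} is $(\eps,0)$-differentially private.
\end{theorem}
\begin{proof}
Fix $z_{j-1}$. By composition, it suffices to show that the outcome of stage $j$, which is $z_j$ or an abort, is $(\eps/r,0)$-private.

Fix neighbors $\DS,\DS'$ and a point $z\in B(z_{j-1},\Gamma\rho_{j-1})$, and let $c=\eps_0\mu_j/(2d\Gamma)$. The translation
\[
(\mu,\eta)\mapsto\big(\mu+c,\ \eta+c(z-z_{j-1})\big)
\]
adds $\frac c2\|w-z\|^2$ to the objective, up to a constant. It lowers the density of $(\mu,\eta)$ by a factor of at most $\exp(c/\mu_j+dc\Gamma/\mu_j)\le e^{\eps_0}$.

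Let $w$ be the solver's answer on $\DS$ before the translation, and $w'$ its answer on $\DS'$ after it. Adding the two optimality inequalities gives
\[
\frac c2\big(\|w'-z\|^2-\|w-z\|^2\big)\le2\|w-w'\|\le2\big(\|w'-z\|+\|w-z\|\big).
\]
Hence $\|w'-z\|\le\|w-z\|+4/c$. The density of $\xi$ at $z-w$ is therefore at most $\exp(4d/(c\beta\rho_j))=e^{\eps_0}$ times its density at $z-w'$. Integrating over $(\mu,\eta)$ shows that the densities of $z_j$ satisfy $p_\DS(z)\le e^{2\eps_0}p_{\DS'}(z)$.

It follows that the two abort probabilities differ by at most $e^{2\eps_0}-1\le4\eps_0$. Both are at least $\beta$, so their ratio is at most $1+4\eps_0/\beta\le e^{\eps/r}$. Since also $2\eps_0\le\eps/r$, the claim follows.
\end{proof}

\begin{theorem}[Utility]\label{thm:zoomutil}
On a $\tau$-separated domain, \Zoom{} makes at most $r$ calls and is an $(\alpha,1/10)$-minimizer with
\[
\alpha=O(r^{10})\cdot E_r\Big(\frac{d^2}{\eps^2n},\tau\Big).
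\]
\end{theorem}
\begin{proof}
By Markov's inequality, with probability at least $1-4r\beta=9/10$, every stage has $X\le1/\beta$, $\|\eta\|\le\mu_j\rho_{j-1}/\beta$, $\|\xi\|\le\rho_j$, and no random abort. Assume this, and let $w_0$ minimize $L$. Then $\|w_{j-1}-z_{j-1}\|\le\rho_{j-1}$ at the start of stage $j$. Comparing $w_j$ with $w_{j-1}$, and writing $t=\|w_j-z_{j-1}\|$, gives
\[
L(w_j)+\frac{\mu_j}2t^2\le L(w_{j-1})+\frac\mu2\rho_{j-1}^2+\|\eta\|(\rho_{j-1}+t).
\]
Since $\|\eta\|t\le\mu_jt^2/4+\|\eta\|^2/\mu_j$ and $\mu_j\rho_{j-1}^2=A$, induction gives
\[
L(w_j)+\frac{\mu_j}4t^2\le L(w_{j-1})+\frac{2A}{\beta^2}\le L^*+\frac{2jA}{\beta^2}.
\]
So $t\le\sqrt{8r}\,\rho_{j-1}/\beta$. Hence $\|z_j-z_{j-1}\|\le t+\rho_j\le\Gamma\rho_{j-1}$, and the stage does not abort. By Lemma \ref{lem:round}, the error is at most $2rA/(\beta^2n)+2E_r(\kappa',\tau)$. Finally, $A/n=O(r^7)\,E_r(\kappa',\tau)$.
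\end{proof}

\section{Objective perturbation with optimal dependence on the dimension}\label{sec:den}

We now replace $d^2/\eps^2$ by $d/\eps$. Here $\kappa=d/(\eps n)\le1$ and $0<\delta<1$. Each stage makes polynomially many calls with one weight, and the first stage uses weight zero.

\textbf{Repeated denoising.} We draw a linear perturbation, which may be made public, and try to release the corresponding minimizer. We start from an average of minimizers for nearby perturbations. It is close to the target, but the noise needed to protect it is about $\sqrt d$ times too large. We publish the noisy vector anyway and use the solver to denoise it. The denoised vector is almost as close to the target as before. Because it is anchored to a public vector, it is less sensitive, and can be published with half the noise. After $O(\log d)$ repetitions the noise is small enough.

Let $g\sim\mathcal N(0,I_d)$. For continuous $f:\cW\to\R$ and $c,s\ge0$, define
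\[
\Phi_f(\eta)=\max_{w\in\cW}\ \inner\eta w-f(w),\qquad
P_c(f,y,s)=\min_{x\in\R^d}\Big\{\Ex\,\Phi_f(y-cx+sg)+\frac c2\|x\|^2\Big\}.
\]
Thus $P_0$ is a Gaussian smoothing of $\Phi_f$, and $P_c$ is its Moreau envelope for $c>0$. As a partial minimum of a convex function, $P_c$ is jointly convex in $(f,y,s)$. It is nondecreasing in $s$. Since $\Phi_f$ is $1$-Lipschitz,
\begin{equation}\label{eq:crude}
0\le P_c(f,y,s)-P_c(f,y,0)\le s\sqrt d.
\end{equation}
For $s>0$ it is differentiable in $y$. For $c>0$ its gradient in $y$ is $(1/c)$-Lipschitz and equals the minimizing $x$. The denoised vector, and the quantity that controls its sensitivity, are
\[
x_{c,\sigma}(f,y)=\nabla_yP_c(f,y,\sigma),\qquad
U_{c,\sigma}(f,y)=\sup_{s\in\{\sigma,2\sigma,4\sigma,\dots\}}\frac{P_c(f,y,s)-P_c(f,y,0)}{s^2}.
\]

We may assume $2^r\le2\log_2n$. Indeed, $\kappa\ge1/n$, so $E_r\le2\kappa$ as soon as $2^r\ge\log_2n$, and further stages gain at most a factor of two. Set
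\begin{gather*}
\beta=\frac1{50r},\qquad T=\Big\lceil\log_2\frac d\beta\Big\rceil,\qquad J=\lceil6\log_2n\rceil,\qquad
\eps_0=\frac{\eps}{2r(T+1)},\qquad \delta_0=\frac{\beta\delta}{3r(T+1)},\\
\sigma=\frac{2^{15}\ln(2/\delta_0)}{\eps_0},\qquad M=\frac{300r^2JT\sigma d}{\beta^2}=\frac d\eps\,\mathrm{polylog}(n/\delta),
\end{gather*}
and use the schedule \eqref{eq:schedule}. We may also assume $M\le n$, since otherwise every output meets our error bound. Then $\rho_r\ge\kappa3^{-2^r}\ge n^{-5}$, and so $\mu_j\le n^6$ for all $j\le r$.

\begin{algorithm}[H]
\KwIn{$f=L(\DS,\cdot)+\psi$ with $\psi$ public, a vector $\eta$, a bound $U^*>0$}
$H\leftarrow TU^*/\beta$\;
\For{$k=0$ \KwTo $T$}{
$\sigma_k\leftarrow2^k\sigma$\;
\leIf{$k=0$}{$c_0\leftarrow0$, $y_0\leftarrow\eta$}{$c_k\leftarrow4^k/H$, $y_k\leftarrow\eta+c_k\hat x_{k-1}$}
Write $x_k=x_{c_k,\sigma_k}(f,y_k)$, $U_k=U_{c_k,\sigma_k}(f,y_k)$ and $V_k=\ln\max\{1,U_k/(3H)\}$\;
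Compute estimates with $\|\tilde x_k-x_k\|\le2^{-k}H$ and $|\tilde V_k-V_k|\le1/\sigma$, with failure probability $\delta_0$\;
Abort if $\tilde V_k+\mathrm{Lap}\big(18/(\sigma\eps_0)\big)>1/2$\;
$\hat x_k\leftarrow\tilde x_k+2^{-k-2}\sigma H g_k$, where $g_k\sim\mathcal N(0,I_d)$\;
}
\KwOut{$\hat x_T$}
\caption{\Rel}
\end{algorithm}

\begin{algorithm}[H]
$z_0\leftarrow0$\;
\For{$j=1$ \KwTo $r$}{
\leIf{$j=1$}{$\psi_1\leftarrow0$}{$\psi_j(w)\leftarrow\frac{\mu_j}2\|w-z_{j-1}\|^2$}
Draw $\eta_j\sim\mathcal N\big(0,(A\mu_j/d)I_d\big)$\;
$z_j\leftarrow\Rel\big(L+\psi_j,\ \eta_j,\ U_j^*\big)$ with $U^*_j=100r^2Jd/(\beta\mu_j)$\;
}
\KwOut{a nearest point of $\cW$ to $z_r$ (a fixed point of $\cW$ after an abort)}
\caption{\Den}
\end{algorithm}

The estimates come from routine stochastic convex optimization, described in Appendix \ref{app}.

\begin{lemma}\label{lem:numerics}
The estimates in stage $j$ can be computed with $\mathrm{poly}(n,\log(1/\delta))$ queries, in which every call minimizes $L+\psi_j$ plus a linear function.
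\end{lemma}

So \Den{} has $r$ stages, and for $r=1$ it uses only the linear oracle.

\paragraph{Privacy analysis}
The main idea is that adding a Lipschitz function with a random sign has no more effect on $P_c$ than a little extra Gaussian smoothing. We use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07}: if two almost surely bounded Gaussian processes have the same means, and $\mathrm{Var}(X_v-X_w)\le\mathrm{Var}(Y_v-Y_w)$ for all $v,w$, then $\Ex\sup X\le\Ex\sup Y$.

\begin{lemma}\label{lem:contract}
If $h:\cW\to\R$ is $K$-Lipschitz, then
\[
P_c(f+h,y,s)+P_c(f-h,y,s)\le2P_c\big(f,y,\sqrt{s^2+2K^2}\big).
\]
\end{lemma}
\begin{proof}
Let $\chi\sim\mathcal N(0,\pi/2)$, so that $\Ex|\chi|=1$, and let $g'\sim\mathcal N(0,I_d)$. For every $\eta$,
\[
\tfrac12\big(\Phi_{f+h}(\eta)+\Phi_{f-h}(\eta)\big)\le\Ex\,\Phi_{f+\chi h}(\eta)\le\Ex\,\Phi_f(\eta+\sqrt2Kg').
\]
The first step is Jensen's inequality, conditionally on the sign of $\chi$. The second is Sudakov--Fernique, since $\frac\pi2(h(v)-h(w))^2\le2K^2\|v-w\|^2$. Now put $\eta=y-cx+sg$, where $x$ attains the minimum on the right side of the lemma, and average over $g$.
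\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\sigma\ge4$, let $h$ be $2$-Lipschitz, and write $U=U_{c,\sigma}(f,y)$. Then:
\begin{enumerate}
\item[(i)] $U_{c,\sigma}(f+h,y)\le(1+16/\sigma)U$.
\item[(ii)] $\|x_{c,\sigma}(f+h,y)-x_{c,\sigma}(f,y)\|$ is at most $64U$, and at most $16\sqrt{U/c}$ if $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $p_s(t)=P_c(f+th,y,s)$. Fix $s\in\{\sigma,2\sigma,\dots\}$ and put $t=s/2\ge1$. By convexity,
\[
p_s(1)\le p_s(0)+\frac{p_s(t)-p_s(0)}t,\qquad p_0(1)\ge p_0(0)-\frac{p_0(-t)-p_0(0)}t.
\]
Subtract, use $p_0\le p_s$, and apply Lemma \ref{lem:contract} to the $s$-Lipschitz function $th$:
\begin{align*}
p_s(1)-p_0(1)&\le s^2U+\frac{p_s(t)+p_s(-t)-2p_0(0)}t\\
&\le s^2U+\frac{2\big(p_{2s}(0)-p_0(0)\big)}t\ \le\ s^2U\Big(1+\frac{16}s\Big).
\end{align*}

(ii) Let $h'$ be $4$-Lipschitz. We have $\sqrt{\sigma^2+32}\le\sigma+16/\sigma\le2\sigma$. So Lemma \ref{lem:contract} and convexity in $s$ give
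\begin{equation}\label{eq:second}
\begin{split}
&P_c(f+h',y,\sigma)+P_c(f-h',y,\sigma)-2P_c(f,y,\sigma)\\
&\qquad\le\frac{32}{\sigma^2}\big(P_c(f,y,2\sigma)-P_c(f,y,\sigma)\big)\le128U.
\end{split}
\end{equation}
Let $Q(v,t)$ be the convex function $P_c(f+th,y+v,\sigma)$ minus a supporting affine function at $(0,0)$. Then $Q\ge0$, $Q(0,0)=0$ and $\nabla_vQ(0,0)=0$. The vector to be bounded is $\Delta=\nabla_vQ(0,1)$.

By \eqref{eq:second} with $h'=2h$, we have $Q(0,2)\le Q(0,2)+Q(0,-2)\le128U$. Hence, for every $v$,
\[
\inner\Delta v\le Q(v,1)\le\tfrac12Q(2v,0)+\tfrac12Q(0,2)\le\tfrac12Q(2v,0)+64U.
\]
Shifting $y$ by $2v$ is the same as subtracting $\inner{2v}{\cdot}$ from $f$. So for $\|v\|=2$, \eqref{eq:second} gives $Q(2v,0)\le128U$, and thus $\|\Delta\|\le64U$. If $c>0$, then also $Q(2v,0)\le2\|v\|^2/c$. Optimizing over $v$ gives $\|\Delta\|\le16\sqrt{U/c}$.
\end{proof}

\begin{theorem}
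\Den{} is $(\eps,\delta)$-differentially private.
\end{theorem}
\begin{proof}
The vectors $\eta_j$ are independent of the data, so we may fix them. There are $r(T+1)$ iterations of \Rel{} in total. We show that each is $(2\eps_0,3\delta_0)$-private given the earlier outputs, which determine $\psi$ and $y_k$.

Fix neighbors $\DS,\DS'$, and use the same random seed for the estimates on both. Except with probability $2\delta_0$, the estimates are accurate on both. Fix such a seed. By Lemma \ref{lem:stable}(i), applied in both directions, the two values of $\tilde V_k$ differ by at most $18/\sigma$. The outcome of the test is therefore $(\eps_0,0)$-indistinguishable.

Suppose $U_k>16H$ on $\DS$. Then $\tilde V_k>3/2$, so the test passes on $\DS$ with probability at most $e^{-\sigma\eps_0/18}\le\delta_0$. This gives the privacy inequality with parameters $(\eps_0,\delta_0)$.

Suppose instead that $U_k\le16H$ on $\DS$. By Lemma \ref{lem:stable}(ii), the two values of $x_k$ differ by at most $2^{10}H$ if $k=0$, and by at most $2^{6-k}H$ if $k\ge1$. So the two values of $\tilde x_k$ differ by at most $2^{11-k}H$. The Gaussian noise has standard deviation $\sigma/2^{13}=4\ln(2/\delta_0)/\eps_0$ times this bound. Together with the test, this gives parameters $(2\eps_0,\delta_0)$.
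\end{proof}

\paragraph{Accuracy analysis}
We first show that \Rel{} finds the perturbed minimizer whenever $U_0$ is small. We then show that a random $\eta$ makes $U_0$ small.

\begin{lemma}\label{lem:release}
Let $w$ minimize $f-\inner\eta\cdot$ over $\cW$, and suppose $U_{0,\sigma}(f,\eta)\le U^*$. With probability at least $1-3\beta$, \Rel{} does not abort and $\|\hat x_T-w\|\le3\sigma H$.
\end{lemma}
\begin{proof}
Let $\phi(v)=\Phi_f(\eta+v)-\Phi_f(\eta)-\inner vw$ and $\phi_s(v)=\Ex\,\phi(v+sg)$. These functions are convex and nonnegative. By assumption, $\phi_s(0)\le s^2U^*$ for $s\in\{\sigma,2\sigma,\dots\}$. Write $e_k=\tilde x_k-w$.

\emph{The first iteration.} Here $x_0-w=\nabla\phi_\sigma(0)$. For $\|v\|=\sigma$, Lemma \ref{lem:contract} with $h=\inner v\cdot$ gives
\[
\inner{\nabla\phi_\sigma(0)}v\le\phi_\sigma(v)\le\phi_\sigma(v)+\phi_\sigma(-v)\le2\phi_{2\sigma}(0)\le8\sigma^2U^*.
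\]
So $\|x_0-w\|\le8\sigma U^*\le\sigma H$. Also $U_0\le H$.

\emph{Later iterations.} Let $k\ge1$. Substituting $x=w+e$ in the definition of $P_{c_k}$ gives
\begin{align*}
P_{c_k}(f,y,s)&=\Phi_f(\eta)+\inner{y-\eta}w-\frac{c_k}2\|w\|^2+G_s(y),\\
G_s(y)&=\min_e\Big\{\phi_s\big(y-\eta-c_k(w+e)\big)+\frac{c_k}2\|e\|^2\Big\}\ \ge\ 0.
\end{align*}
The parameters are chosen so that $y_k=\eta+c_k(w+e_{k-1})+\frac12\sigma_kg_{k-1}$. Take $e=e_{k-1}$ and use convexity of $\phi$. For $s\in\{\sigma_k,2\sigma_k,\dots\}$ this gives
\[
G_s(y_k)\le\tfrac12\phi(\sigma_kg_{k-1})+\tfrac12\phi_{2s}(0)+\frac{c_k}2\|e_{k-1}\|^2\le s^2Z_k+\frac{c_k}2\|e_{k-1}\|^2,
\]
where $Z_k=2U^*+\phi(\sigma_kg_{k-1})/(2\sigma_k^2)$.

A nonnegative function $G$ with $(1/c)$-Lipschitz gradient satisfies $\|\nabla G\|^2\le2G/c$. Since $x_k-w=\nabla G_{\sigma_k}(y_k)$, $G_0\ge0$, and $\sigma_k^2/c_k=\sigma^2H$, we obtain
\begin{equation}\label{eq:recursion}
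\|x_k-w\|^2\le\|e_{k-1}\|^2+2\sigma^2HZ_k,\qquad U_k\le Z_k+\frac{\|e_{k-1}\|^2}{2\sigma^2H}.
\end{equation}

Regard all the $g_k$ as drawn in advance. We have $\Ex\,\phi(\sigma_kg_{k-1})\le\sigma_k^2U^*$. So by Markov's inequality, with probability at least $1-\beta$,
\[
\sum_{k=1}^TZ_k\le2TU^*+\frac{TU^*}{2\beta}\le H.
\]
If this holds and the estimates are accurate, then induction on \eqref{eq:recursion} gives
\[
\|e_k\|\le\Big(\sigma^2H^2+2\sigma^2H\sum_{i=1}^kZ_i\Big)^{1/2}+\sum_{i=0}^k2^{-i}H\le\sqrt3\,\sigma H+2H\le2\sigma H.
\]
Hence $U_k\le3H$ and $V_k=0$ for every $k$. An abort then requires Laplace noise above $1/4$, which has probability at most $e^{-\sigma\eps_0/72}\le\delta_0$. Failed estimates and large Laplace noise together have probability at most $2(T+1)\delta_0\le\beta$. Finally, $\|g_T\|\le2^{T+2}$ with probability at least $1-\beta$, and then $\|\hat x_T-w\|\le3\sigma H$.
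\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\mu=A/\rho^2$. Suppose that $u\in\cW$ has $\|u-z\|\le\rho$ and $L(u)\le L^*+tA$, and that
\begin{equation}\label{eq:psi}
\psi(u)\le A,\qquad \psi(w)\ge\frac\mu2\|w-z\|^2-\frac A2\quad\text{for all }w\in\cW.
\end{equation}
Let $f=L+\psi$ and $\eta\sim\mathcal N(0,\Lambda^2I_d)$ with $\Lambda^2=A\mu/d$. Then:
\begin{enumerate}
\item[(i)] Every minimizer $w$ of $f-\inner\eta\cdot$ has $L(w)\le L(u)+2A+\|\eta\|^2/\mu$.
\item[(ii)] For every $s>0$, $\Ex_\eta\big[P_0(f,\eta,s)-P_0(f,\eta,0)\big]\le(t+3)s^2d/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:psi}, all $v\in\R^d$ and $w\in\cW$ satisfy
\begin{equation}\label{eq:fenchel}
\inner v{w-z}-\psi(w)\le\frac{\|v\|^2}{2\mu}+\frac A2.
\end{equation}
For (i), optimality gives $L(w)\le L(u)+\psi(u)+\inner\eta{z-u}+\inner\eta{w-z}-\psi(w)$. Apply \eqref{eq:fenchel} and $\inner\eta{z-u}\le\|\eta\|^2/(2\mu)+A/2$.

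For (ii), let $F(s)=L^*+\Ex\,\Phi_f(sg)$, which is convex and nondecreasing. We have $F(0)\ge-(t+1)A$, and \eqref{eq:fenchel} gives $F(s)\le s^2d/(2\mu)+A/2$. The expectation in (ii) equals $F(\sqrt{\Lambda^2+s^2})-F(\Lambda)$. If $s\le\Lambda$, convexity bounds it by
\[
\frac{s^2}{2\Lambda^2}\big(F(2\Lambda)-F(\Lambda)\big)\le\Big(t+\frac72\Big)\frac{s^2d}{2\mu}.
\]
If $s>\Lambda$, then $A\le s^2d/\mu$, and the expectation is at most $F(\sqrt2s)-F(0)\le(t+\frac52)s^2d/\mu$.
\end{proof}

\begin{theorem}[Utility]\label{thm:denutil}
On a $\tau$-separated domain, \Den{} has $r$ stages, makes $\mathrm{poly}(n,\log(1/\delta))$ queries, and is an $(\alpha,1/10)$-minimizer with
\[
\alpha=E_r\Big(\frac d{\eps n},\tau\Big)\cdot\mathrm{polylog}(n/\delta).
\]
\end{theorem}
\begin{proof}
Let $w_0$ minimize $L$, and let $w_j$ minimize $L+\psi_j-\inner{\eta_j}\cdot$. We show by induction that, except with probability $5j\beta$,
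\[
\|w_j-z_j\|\le\rho_j\qquad\text{and}\qquad L(w_j)\le L^*+2jA/\beta.
\]
This is clear for $j=0$. Given the claim for $j-1$, Lemma \ref{lem:tilt} applies with $u=w_{j-1}$, $z=z_{j-1}$, $\mu=\mu_j$ and $t+3\le100r^2$. In particular, $\psi_1=0$ satisfies \eqref{eq:psi}, because $z_0=0$ and $\mu_1=A$.

Since $\Ex\|\eta_j\|^2/\mu_j=A$, part (i) gives $L(w_j)\le L(w_{j-1})+2A/\beta$ with probability at least $1-\beta$. Next consider the supremum defining $U_{0,\sigma}(L+\psi_j,\eta_j)$. By \eqref{eq:crude}, its terms with $s>\mu_j$ are at most $d/\mu_j\le U_j^*$. There are at most $J$ other terms. By part (ii) and Markov's inequality, their sum is at most $U^*_j$ with probability at least $1-\beta$. In that case Lemma \ref{lem:release} gives, with probability at least $1-3\beta$,
\[
\|z_j-w_j\|\le3\sigma TU_j^*/\beta=M/\mu_j=\rho_j.
\]
This completes the induction. By Lemma \ref{lem:round}, with probability at least $9/10$ the error is at most $100r^2A/n+2E_r(\kappa,\tau)$. Finally, $A/n=3M/(\theta n)=E_r(\kappa,\tau)\,\mathrm{polylog}(n/\delta)$.
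\end{proof}

The proof uses only \eqref{eq:psi}, so it also works with the normalized oracle of \cite{NRVW20} with norm bound $2$. Take $\psi_j$ to be $\mu_j$ times the Bregman divergence of $-2\sqrt{4-\|w\|^2}$, centered at the projection of $z_{j-1}$ onto $\ball$. The Hessian of this function lies between $I$ and $2I$ on $\ball$.

\section{A lower bound for objective perturbation}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $C\log n\le d\le\eps n$, $\delta\le1/(100n)$, $0\le\tau\le1/8$ and $r\ge1$. There is a $\tau$-separated $\cW$, equal to $\ball$ if $\tau=0$, with this property. For every regularizer, every $(\eps,\delta)$-private $r$-stage algorithm that makes at most $2^{d/2}$ queries has, on some dataset, error at least
\[
\frac{1}{C\log^2n}\,E_r\Big(\frac d{\eps n},\tau\Big)
\]
with probability at least $3/4$.
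\end{theorem}

\textbf{Tagged wells.} We hide small wells in the loss. A tiny fraction of them are \emph{tagged} by some records, and a record makes each well that it tags slightly deeper. A private algorithm cannot output a point of a tagged well. If the weight $\mu$ is small, the solver can choose among exponentially many wells, and it always prefers a tagged one. If $\mu$ is large, the solver hardly moves, and it finds a new well only by luck. So each size of well can be found, untagged, only with weights in a limited range. We nest $r+1$ sizes whose ranges are disjoint, and show that a stage descends at most one level.

Let $\lambda=\log_2n$. By taking $C$ large, we may assume that $d$ and $n$ are large. Split the records into $m=\lceil n/n_0\rceil$ groups of size $n_0=\lfloor1/\eps\rfloor$, the last possibly smaller. All records in group $i$ will have the same loss, which we now call $l_i$. Note that $d\le m\le\min\{n,3\eps n\}$. Put
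\begin{equation}\label{eq:k}
k=\Big\lfloor\frac d{2\lambda}\Big\rfloor,\qquad p=n^{-2},\qquad\text{so that}\qquad p^k\ge2^{-d},\qquad k\ge\frac d{4\lambda},\qquad \frac km\ge\frac\kappa{12\lambda}.
\end{equation}
A \emph{random tag set} contains each $i\in[m]$ independently with probability $p$.

\begin{lemma}[Tracing]\label{lem:trace}
Let $(B_v)$ be a finite family of balls, with each point in at most $\lambda$ of them. Let $T_v$ be independent random tag sets, and let $l_i=l_0+\sum_{v:\,i\in T_v}t_v$ for fixed functions $l_0$ and $t_v$. Suppose that every function of this form is $1$-Lipschitz. Then an $(\eps,\delta)$-private algorithm outputs a point of some $B_v$ with $T_v\ne\emptyset$ with probability at most $1/10$.
\end{lemma}
\begin{proof}
Let $S_i$ be the union of the balls tagged by $i$. If the losses of group $i$ are replaced by $l_0$, the output becomes independent of $S_i$, and lies in $S_i$ with probability at most $\lambda p$. By group privacy, applied for each fixed choice of tags, the true output lies in $S_i$ with probability at most $e\lambda p+en_0\delta$. Summing over $i$ gives at most $e\lambda/n+2en\delta\le1/10$.
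\end{proof}

A single level of tags gives a version of the known lower bound for selection \cite{BU17,SU17}.

\begin{lemma}\label{lem:selection}
Let $N$ be a maximal $\frac18$-separated subset of $\ball$, and let $N\subseteq\cW$. Every $(\eps,\delta)$-private algorithm has, on some dataset, error at least $\kappa/(240\lambda)$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
For $v\in N$, take $B_v=B(v,1/20)$ and $t_v(w)=-(1/20-\|w-v\|)_+$, and let $l_0=0$. Since $|N|\ge8^d$, with probability at least $1-\exp(-4^d)$ some $v$ is tagged by all of $1,\dots,k$. Then $L^*/n\le-k/(20m)$. By Lemma \ref{lem:trace}, the output has loss $0$ with probability at least $9/10$. Average over the tags.
\end{proof}

Let $\theta$ be as in \eqref{eq:schedule}, so that $E_r=\kappa/\theta$, and put $b=10^4\theta$. If $b>10^{-9}/\lambda$, then Lemma \ref{lem:selection} already proves Theorem \ref{thm:lower}. From now on, assume $b\le10^{-9}/\lambda$. Since $\theta\ge n^{-1/2^r}$, this implies $2^r\le\lambda$, and so $r+2\le\lambda$.

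\paragraph{The construction}
Define radii and a depth by
\[
R_{-1}=\frac14,\qquad R_j=10^{-4}b^{2^j-1}\quad(0\le j\le r),\qquad R_{r+1}=0,\qquad \alpha=\frac{10^{-17}\kappa}{\theta\lambda^2}.
\]
The ratios $R_{j+1}/R_j$ start at $4\cdot10^{-4}$ for $j=-1$. Each is at most a quarter of the one before, and they are at most $b$ for $j\ge0$. Moreover,
\begin{equation}\label{eq:radii}
R_j=10^8\theta R_{j-1}^2\quad(1\le j\le r),\qquad R_r\ge\theta^{2^r-1}\ge\max\{\tau,\kappa/\theta\}\ge\max\{8\alpha,1/n\}.
\end{equation}

For $0\le j\le r$, the \emph{candidates} of level $j$ form a maximal $7R_j$-separated subset $N_j$ of $B(0,1/2)$. By volume, $|N_j|\le R_j^{-d}\le n^d$. Let $\cW=N_r$ if $\tau>0$, and $\cW=\ball$ otherwise. Independently, every candidate $v$ of every level is \emph{active} with probability $2^{-d}$ and receives a random tag set $T_v$.

We define a tree of \emph{wells}. The origin is the root. It has level $-1$, has no tags, and is \emph{clean}. For $j\ge0$:
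\begin{itemize}
\item An active $v\in N_j$ is a well if it is within $\frac34R_{j-1}$ of a well $u$ of level $j-1$. This $u$ is unique, and is the parent of $v$.
\item A candidate $v\in N_j$ is \emph{eligible} if $T_v=\emptyset$ and $v$ is within $\frac12R_{j-1}$ of a clean well of level $j-1$.
\item A well of level $j$ is clean if it is eligible.
\end{itemize}
For a well $v$ of level $j\ge0$, let $B_v=B(v,2R_j)$. These balls are disjoint within a level, and $B_v\subseteq B(u,R_{j-1})$ for the parent $u$. The \emph{bowl} and the \emph{tag function} of a well $v$ of level $j$ are
\[
f_v(w)=-\alpha\Big(1-\frac{\|w-v\|^2}{R_j^2}\Big)_+,\qquad t_v(w)=-\frac12\min\big\{R_j,\ (2R_j-\|w-v\|)_+\big\}.
\]
The losses are
\[
l_0=\sum_{\text{wells }v}f_v,\qquad l_i=l_0+\sum_{\text{wells }v:\ i\in T_v}t_v.
\]
The bowls contribute at most $\sum_j2\alpha/R_j\le4\alpha/R_r\le\frac12$ to the Lipschitz constant. The tag functions vary on pairwise disjoint shells, so together they contribute at most $\frac12$. Thus all losses are $1$-Lipschitz. The set of wells does not depend on the tags, so Lemma \ref{lem:trace} applies conditionally on it.

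\begin{lemma}\label{lem:good}
With probability at least $0.99$, the following hold.
\begin{enumerate}
\item[(G1)] For every $j\ge0$ and every $k$-element set $S\subseteq[m]$, every ball of radius $70R_j$ inside $B(0,1/2)$ contains an active $v\in N_j$ with $T_v\supseteq S$.
\item[(G2)] Every tag set has at most $8\lambda k$ elements.
\item[(G3)] For every well $v$ of level $j\ge-1$, there is $w\in N_r\cap B(v,R_j)$ at which the bowls of $v$ and its descendants sum to at most
$-(r-j+1)\alpha+2\cdot10^4\alpha(R_{j+1}/R_j)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A ball as in (G1) contains $B(x,63R_j)$ for some $x\in N_j$. The balls of radius $7R_j$ around the candidates in $B(x,63R_j)$ cover $B(x,56R_j)$, so there are at least $8^d$ such candidates. Each is active and tagged by all of $S$ with probability at least $4^{-d}$. A union bound over $j$, $x$ and $S$ shows that (G1) fails with probability at most $\lambda n^{d+k}\exp(-2^d)$.

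Next, $2d\le8\lambda k$ and $\Pr[|T_v|\ge2d]\le(mp)^{2d}\le n^{-2d}$. So (G2) fails with probability at most $\lambda n^{-d}$. The two bounds sum to less than $0.01$.

Finally, (G1) implies (G3). Start from $v_j=v$, and repeatedly choose an active $v_{i+1}\in N_{i+1}$ within $70R_{i+1}$ of $v_i$. These are wells, and $w=v_r$ has $\|w-v_i\|\le100R_{i+1}$. So $f_{v_i}(w)\le-\alpha+10^4\alpha(R_{i+1}/R_i)^2$. Sum over $i\ge j$.
\end{proof}

\paragraph{What one call can find}
Divide the objective of a call by $n$, and rescale $\mu$ and $\eta$ accordingly. It becomes
\[
F(w)=\sum_{i\in[m]}a_il_i(w)+\psi(w),\qquad\psi(w)=\mu q(w)-\inner\eta w,
\]
where $a$ is now a probability vector on the groups. Let $\bar\mu_j=10\lambda\alpha/R_j^2$, and partition the possible weights into
\[
I_0=(-\infty,\bar\mu_0],\qquad I_j=(\bar\mu_{j-1},\bar\mu_j]\quad(0<j<r),\qquad I_r=(\bar\mu_{r-1},\infty).
\]
If $\mu>0$, the \emph{center} of the call is the minimizer $y$ of $\psi$ over $\ball$. It is determined by $\mu$ and $\eta$ alone.

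\begin{lemma}\label{lem:call}
Assume (G1)--(G3), and let $0\le j\le r$. Suppose that a call with $\mu\notin I_j$ has a minimizer $w^*\in B_v$, where $v$ is a clean well of level $j$. Then $\mu>0$ and $\|v-y\|\le3R_j$.
\end{lemma}
\begin{proof}
Let $S$ consist of the $k$ groups of largest weight, and let $a^*\ge k/m$ be their total weight. By (G2), every tag set has weight at most $8\lambda a^*$. Neither $v$ nor its ancestors are tagged. So the tag functions lower $F(w^*)$ by at most
\begin{equation}\label{eq:tags}
\sum_{i>j}4\lambda a^*R_i\le8\lambda a^*R_{j+1}\le8\cdot10^{-9}a^*R_j.
\end{equation}

\emph{Step 1: comparison with a tagged sibling.} We claim that
\begin{equation}\label{eq:sibling}
a^*\le10^6R_j\Big(\mu_++\frac\alpha{R_{j-1}^2}\Big).
\end{equation}
Let $u$ be the parent of $v$. Let $h$ be the sum of $\psi$ and the bowls of $u$ and its ancestors. On $B(u,\frac34R_{j-1})$, the function $h$ is $C^2$ with $\nabla^2h\preceq\Lambda I$, where $\Lambda=2\mu_++4\alpha/R_{j-1}^2$.

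Choose a unit vector $e$ with $\nabla h(w^*)=-\|\nabla h(w^*)\|e$, and let $B'=B(w^*+71R_je,\,71R_j)$. Points of $B'$ are within $\frac12R_{j-1}+144R_j\le\frac34R_{j-1}$ of $u$. Every $w\in B'$ has $\inner{\nabla h(w^*)}{w-w^*}\le0$, and hence
\[
h(w)\le h(w^*)+\frac\Lambda2(142R_j)^2.
\]
By (G1), there is an active $v'\in N_j$ with $T_{v'}\supseteq S$ and $B(v',R_j)\subseteq B'$. It is a child of $u$. Let $w\in\cW$ be the point that (G3) gives for $v'$. Then
\begin{align*}
F(w)&\le h(w^*)+\frac\Lambda2(142R_j)^2-(r-j+1)\alpha+2\cdot10^4\alpha\frac{R_j^2}{R_{j-1}^2}-\frac{a^*R_j}2,\\
F(w^*)&\ge h(w^*)-(r-j+1)\alpha-\frac{a^*R_j}4,
\end{align*}
where the second line uses \eqref{eq:tags}. Since $F(w^*)\le F(w)$, we obtain \eqref{eq:sibling}.

\emph{Step 2: the weight is not small.} Suppose that $j\ge1$ and $\mu\le\bar\mu_{j-1}$. Then \eqref{eq:sibling} and \eqref{eq:radii} give
\[
a^*\le11\cdot10^6\lambda\alpha\frac{R_j}{R_{j-1}^2}=11\cdot10^{14}\lambda\alpha\theta=\frac{0.011\,\kappa}\lambda.
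\]
This contradicts \eqref{eq:k}. Since $\mu\notin I_j$, we conclude that $j<r$ and $\mu>\bar\mu_j>0$. In particular, \eqref{eq:sibling} gives $a^*\le2\cdot10^6\mu R_j$.

\emph{Step 3: a large weight keeps the solver near its center.} Suppose that $\|w^*-y\|>R_j$. Strong convexity gives $\|\nabla\psi(w^*)\|\ge\mu R_j$. Move from $w^*$ a distance $R_j/2$ in the direction $-\nabla\psi(w^*)$, and choose $w\in N_r$ within $7R_r\le R_j/100$ of the resulting point. Since $\nabla^2\psi\preceq2\mu I$ on $B(0,1/2)$ and all losses are nonpositive,
\[
F(w)\le\psi(w)\le\psi(w^*)-0.49\mu R_j^2+\mu(0.51R_j)^2\le\psi(w^*)-\frac{\mu R_j^2}5.
\]
On the other hand, \eqref{eq:tags} and the bound on $a^*$ give
\[
F(w^*)\ge\psi(w^*)-(r+2)\alpha-8\cdot10^{-9}a^*R_j\ge\psi(w^*)-\lambda\alpha-\frac{\mu R_j^2}{10}.
\]
Together these force $\mu\le\bar\mu_j$, a contradiction. So $\|w^*-y\|\le R_j$, and $\|v-y\|\le3R_j$.
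\end{proof}

\paragraph{Putting the lemmas together}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $0\le j\le r$, let $\Omega_j$ be the union of the balls $B_v$ over clean wells of level $j$. Let $\DS_j$ be the dataset obtained by making all eligible candidates of level $j$ inactive. This removes the clean wells of level $j$ and their descendants. So the losses of $\DS_j$ are at least the true losses everywhere, and equal to them outside $\Omega_j$.

Let $\mathcal F_j$ be generated by the algorithm's coins, all tags, and the activity of all candidates other than the eligible ones of level $j$. Eligibility at level $j$ depends only on tags and on activity at earlier levels. So, given $\mathcal F_j$, each eligible candidate of level $j$ is active with probability $2^{-d}$. Moreover, $\DS_0,\dots,\DS_j$ are $\mathcal F_j$-measurable, since none of them contains a well at such a candidate.

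\emph{A simulation.} We run the algorithm on simulated answers, keeping a counter $j$ that starts at $0$. A single call is treated as a batch of size one.
\begin{itemize}
\item Evaluations, and calls with $\mu\notin I_j$, are answered using $\DS_j$.
\item Calls with $\mu\in I_j$ are answered using $\DS_{j+1}$. After a batch containing such a call, the counter increases by one.
\end{itemize}
If the algorithm would exceed its stages or queries, we stop it with a fixed output.

A parallel stage increases the counter at most once. So does a stage with a fixed weight, because the intervals are disjoint. The counter therefore never exceeds $r$, and the simulation is well defined. We treat the final output as one more evaluation, answered using $\DS_r$.

For each $t$ and $j$, the event that the $t$-th query is answered using $\DS_j$ is $\mathcal F_j$-measurable, and on that event so is the query. If this query is a call, it has $\mu\notin I_j$.

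Call a query answered using $\DS_j$ \emph{lucky} if its evaluation point, or its center, is within $3R_j$ of a clean well of level $j$. Calls with $\mu\le0$ are never lucky. At most one candidate of level $j$ is within $3R_j$ of any point. Conditioning on $\mathcal F_j$ and summing over $j$ shows that each query is lucky with probability at most $2^{-d}$. So some query is lucky with probability at most $(2^{d/2}+1)2^{-d}\le0.01$.

Assume (G1)--(G3), and that no query is lucky. An evaluation answered using $\DS_j$ lies outside $\Omega_j$, so its answer is the true one. By Lemma \ref{lem:call}, a call answered using $\DS_j$ has no true minimizer in $\Omega_j$. Its true and simulated objectives therefore have the same minimizers, and its answer is also the true one. Hence the real run coincides with the simulation, and its output $\hat w$ lies outside $\Omega_r$.

\emph{The error.} Combining this with Lemma \ref{lem:trace}, with probability at least $0.88$ properties (G1)--(G3) hold and $\hat w$ lies neither in $\Omega_r$ nor in the ball of a tagged well. Then $L(\hat w)/n=l_0(\hat w)$. Applying (G3) to the root gives
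\[
L^*/n\le-(r+2)\alpha+0.01\alpha.
\]
If $\hat w$ lies in the ball of no well of level $r$, then $l_0(\hat w)\ge-(r+1)\alpha$. Otherwise it lies in the balls of a whole chain of untagged wells, the last of which is not clean. Some well in this chain, say of level $j$, is then more than $\frac12R_{j-1}$ from its parent $u$. So $\|\hat w-u\|\ge0.49R_{j-1}$, and $l_0(\hat w)\ge-(r+2)\alpha+0.24\alpha$.

In both cases the error is at least $\alpha/5$, a constant multiple of $E_r(\kappa,\tau)/\lambda^2$. Averaging over the construction gives a fixed dataset on which this happens with probability at least $3/4$.
\end{proof}

\subsection{Comparing with \Disc{} and \Samp}\label{sec:compare}

In our setting, the bound stated for \Samp{} is $O(d^{5/4}/\sqrt{\eps n})$, for convex losses. With $r=1$, \Den{} uses the same linear oracle and has error $\widetilde O(\sqrt{d/\eps n})$ for all Lipschitz losses. Theorem \ref{thm:lower} shows that this is optimal for that oracle.

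Theorems 1 and 5 of \cite{NRVW20} state that \Disc{} is private with error $O\big(\sqrt{d\log(1/\delta)}/(\tau\eps n)\big)$. These statements cannot both hold. For $\tau=1/8$, $\eps=1$, $n=d$ and $\delta=1/(100n)$, they give error $O(\sqrt{\log n/n})$, whereas Lemma \ref{lem:selection} gives $\Omega(1/\log n)$. The gap is in the privacy proof. The exceptional set of noise vectors in their Lemma 3 depends on the output $\hat w$, but it is treated as a single set when summing over outputs. A related dependence issue in the convex case is discussed in \cite{RKW23}. By \eqref{eq:rate}, the correct rate for one stage is $\widetilde\Theta(d/(\tau\eps n))$ when $\tau\ge\sqrt\kappa$.

Finally, take $\cW=\ball$, $\eps=1$ and $d=\lceil\log^2n\rceil$. Theorems \ref{thm:zoomutil} and \ref{thm:lower} show that the best error with $r$ solver calls is $n^{-(1-2^{-r})}$, up to polylogarithmic factors. So $(1+o(1))\log_2\log n$ calls are necessary and sufficient for error $\mathrm{polylog}(n)/n$.

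Two questions remain open. If every stage must be a parallel batch, our bounds agree on the exponent of $n$ but leave a gap between $d/\eps$ and $d^2/\eps^2$. We also do not know whether the lower bound extends to solvers that accept an arbitrary convex perturbation in each call.

\appendix

\section{Missing Proof in Section \ref{sec:den}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:numerics}]
Let $f=L+\psi_j$, and let $w(\eta)$ be the solver's minimizer of $f-\inner\eta\cdot$. It is a subgradient of $\Phi_f$ at $\eta$ and has norm at most $1$. One evaluation at $w(\eta)$ gives the value $\Phi_f(\eta)$.

We first estimate $P_c(f,y,s)$, and its gradient when $s>0$, to accuracy $\zeta$ with $\mathrm{poly}(d,c,s,1/\zeta)$ queries. If $c=0$, these quantities are the means of $\Phi_f(y+sg)$ and $w(y+sg)$. The variances are at most $s^2d$ and $1$, so sample averages suffice.

If $c>0$, consider
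\[
x\mapsto\frac1c\,\Ex\,\Phi_f(y-cx+sg)+\frac12\|x\|^2.
\]
This function is $1$-strongly convex. Its minimizer is the desired gradient and lies in $\ball$. On $\ball$, the vector $x-w(y-cx+sg)$ is an unbiased stochastic subgradient of norm at most $2$. Under these conditions, $t$ steps of projected stochastic gradient descent give a point at expected squared distance $O(1/t)$ from the minimizer \cite[Lemma 1]{RSS12}. The function is $2$-Lipschitz on $\ball$, so a sample average at that point also estimates $P_c(f,y,s)$.

In both cases, coordinatewise medians of logarithmically many independent repetitions reduce the failure probability to any desired level.

To estimate $V_k$, note that by \eqref{eq:crude} the scales $s>\sqrt d/H$ contribute at most $H$ to $U_k$, and so do not affect $V_k$. It is enough to estimate $P_{c_k}(f,y_k,s)$ to within $H/\sigma$ for $s=0$ and for the $O(\log n)$ remaining scales. Finally, $d\le n$, $1/\eps\le n$ and $H\ge1/\mu_j\ge n^{-6}$. Hence $c_k$, the relevant scales, and the inverse accuracies are all bounded by $\mathrm{poly}(n,\log(1/\delta))$.
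\end{proof}

\end{document}
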